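# Large-order behaviour of the series solution to the first-passage-time problem of a Brownian motion with an exponential time-dependent drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-passage-time density of a Brownian motion driven by a positive constant drift plus an exponentially decaying one can be expanded in the intensity of the latter. The terms are known recursively, and the series is known to converge. We determine the size of its terms and of its remainder as the order $N$ grows, with the initial state, the constant drift, the noise and the decay time fixed. In natural units, the $L^p$ norm of the $N$th term is $(e/N)^{N/2}\exp[-\frac34\omega N^{1/3}+O(N^{1/4})]$, where $-\omega$ is the first zero of the Airy function. We find all the corrections up to a bounded factor. This gives, up to a bounded error, the number of terms needed for a prescribed $L^1$ accuracy at large intensity. At a fixed time we obtain a fully explicit asymptotic formula. It holds for any analytic drift whose perturbation has a non-vanishing derivative up to that time, and it covers the leaky integrate-and-fire neuron with an adaptation current.

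## 1. Introduction

The first-passage time (FPT) of a diffusion to a threshold rarely has an explicit law when the drift depends on time. An important example is the integrate-and-fire neuron with adaptation. Its membrane potential is driven by a constant current, white noise and an exponentially decaying current, and the FPT is the interval between two spikes. A natural approach is to expand the FPT density in the intensity of the decaying current. The value of such an expansion depends on how its terms behave at high order.

Urdapilleta [1] obtained every term of this expansion in the Laplace domain through a finite recursion, and later treated other potentials, including that of the leaky neuron [2]. Both papers leave convergence open and choose the truncation order by comparison with simulations. Convergence itself is available from the literature on curved boundaries. Hobson, Williams and Wood [3] expanded crossing probabilities by means of the Cameron–Martin theorem. Daniels [4] expanded the density for a perturbed linear boundary, and proved convergence at every intensity when the perturbation is a finite mixture of negative exponentials. Recently, Liang [5] bounded the remainder of the survival probability by $\sum_{n\ge N}\|\cdot\|^n/\sqrt{n!}$, where $\|\cdot\|$ is the Cameron–Martin norm of the perturbation. We know of no earlier matching lower bound or asymptotic formula for the terms.

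In this work we obtain both. In particular, the true error for the exponential drift is smaller than the bound of [5] by a stretched exponential factor. The high-order terms are controlled by the density at a large *imaginary* intensity, and most of the work consists in evaluating it there.

Several ingredients are borrowed. The Girsanov reduction to a linear potential and the resulting Airy functions go back to work on parabolic boundaries [6, 7]. The Airy ground state also describes Brownian motion pressed against a curved barrier [8]. We use complex scaling [9] and an adiabatic argument in the spirit of Kato [10]. The saddle point of section 2.5 is the analogue of a grazing ray in diffraction theory [11].

Section 2 states and proves the asymptotic formulas. Section 3 applies them to the truncated series and compares them with earlier results.

## 2. Theoretical framework

### 2.1. The system

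The model of [1] is
$$\frac{dx}{dt}=\mu+\frac{\epsilon}{\tau_{\rm d}}e^{-t/\tau_{\rm d}}+\xi(t),\qquad \langle\xi(t)\xi(t')\rangle=2D\delta(t-t'),$$
started at $x_0$ and stopped at $x_{\rm thr}>x_0$, with $\mu>0$. We measure time in units of $\tau_{\rm d}$ and length in units of $\sqrt{D\tau_{\rm d}}$, and put
$$a=\frac{x_{\rm thr}-x_0}{\sqrt{D\tau_{\rm d}}},\qquad \nu=\frac\mu2\sqrt{\frac{\tau_{\rm d}}D},\qquad \lambda=\frac{\epsilon}{2\sqrt{D\tau_{\rm d}}}.$$
The distance to the threshold then satisfies
$$dY_u=-2[g(u)+\lambda h(u)]\,du+dB_u,\qquad Y_0=a>0,\tag{1}$$
with $g=\nu$ and $h=e^{-u}$. Here $B_u$ has variance $2u$, and all bridges and excursions below have this normalization. We study (1) in two settings.

* **(E)** $g=\nu>0$ and $h(u)=e^{-u}$, at all times.
* **(A)** The time $t>0$ is fixed, $g$ and $h$ are real-analytic near $[0,t]$, and $w:=-h'>0$ on $[0,t]$.

The case $h'>0$ reduces to (A) by changing the signs of $h$ and $\lambda$.

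Let $T$ be the hitting time of $0$ and $\phi(t;\lambda)$ its density. We write
$$\phi(t;\lambda)=\sum_{n\ge0}\lambda^n\phi_n(t),\qquad E_N(t;\lambda)=\sum_{n\ge N}\lambda^{n-N}\phi_n(t).$$
Thus $\lambda^NE_N$ is the error made by keeping $N$ terms, and $E_N(t;0)=\phi_N(t)$.

In case (E), the main result of [1] gives the Laplace transform of $\phi_n$ as
$$\tilde\phi_n(s)=\sum_{j=0}^n\beta_{n,j}e^{-ap_j},\qquad p_j=\sqrt{\nu^2+s+j}-\nu,\tag{2}$$
where $\beta_{0,0}=1$, $\beta_{n,j}=2p_j\beta_{n-1,j}/(n-j)$ for $j<n$, and $\beta_{n,n}=-\sum_{j<n}\beta_{n,j}$. In section 2.3 we check that these formal terms are the Taylor coefficients.

### 2.2. Higher order terms

Let $-\omega=-2.338\ldots$ be the first zero of $\mathrm{Ai}$. Powers take their principal values. Define
$$V=2\int_0^th^2,\quad \gamma=ah(0)-2\int_0^tgh,\quad d=ag(0)-\int_0^tg^2,\quad J=\int_0^tw^{2/3},\quad b=-\frac{w'(0)}{w(0)},$$
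and
$$P(\Lambda)=\frac{e^{ba^2/12}\,\Lambda^{1/12}}{2\sqrt\pi\,a^{1/4}\,\mathrm{Ai}'(-\omega)}\exp\Big(-\tfrac23a^{3/2}\Lambda^{1/2}+\omega a^{1/2}\Lambda^{1/6}\Big).$$
In case (E) we have $V=1-e^{-2t}$, $\gamma=a-2\nu(1-e^{-t})$, $d=\nu a-\nu^2t$, $J=\frac32(1-e^{-2t/3})$ and $b=w(0)=1$.

Throughout, $a$, $g$, $h$ and a number $\vartheta\in(0,1)$ are fixed. The positive constants $C$ and $c$ may depend on them. They may also depend on $t$ in case (A), but not in case (E).

**Theorem 1.** *Assume (A). Put $\rho=\sqrt{N/V}$ and*
$$\mathcal A_N=\frac{e^{d+\gamma^2/4V}}{\sqrt{\pi N}}\Big(\frac{eV}N\Big)^{N/2}i^{-N}\,[i\rho w(t)]^{1/2}\,P\big(i\rho w(0)\big)\,e^{i\gamma\rho-\omega J(i\rho)^{2/3}}.$$
*As $N\to\infty$, uniformly for real $|\lambda|\le\vartheta\rho$,*
$$E_N(t;\lambda)=\mathrm{Re}\,\frac{\mathcal A_N}{1+i\lambda/\rho}+o(|\mathcal A_N|).$$
*In particular, $\phi_N(t)=\mathrm{Re}\,\mathcal A_N+o(|\mathcal A_N|)$.*

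The phase of $\mathcal A_{N+1}/\mathcal A_N$ tends to $-\pi/2$. Hence, for large $N$, at least one of any two consecutive terms has the full size of its amplitude.

In case (E), the $N$th term is concentrated near $t=\frac12\log N$, which Theorem 1 does not reach. To describe all times, put
$$\mathcal B_N=\frac{e^{\nu a+(a-2\nu)^2/4}}{\sqrt\pi\,N^{(1+\nu^2)/2}}\Big(\frac eN\Big)^{N/2}i^{-N}P(i\sqrt N)\,e^{i(a-2\nu)\sqrt N-\frac32\omega(i\sqrt N)^{2/3}}.$$
Its modulus is a positive constant times $(e/N)^{N/2}e^{-S(N)}$, where
$$S(N)=\tfrac34\omega N^{1/3}+\tfrac{\sqrt2}3a^{3/2}N^{1/4}-\omega\cos\big(\tfrac\pi{12}\big)a^{1/2}N^{1/12}+\Big(\tfrac{11}{24}+\tfrac{\nu^2}2\Big)\log N.\tag{3}$$

**Theorem 2.** *There is a continuous function $\Psi:(0,\infty)\to\mathbb C$, independent of all parameters and bounded near $0$, with*
$$\Psi(y)=(iy)^{1/2}e^{\frac32\omega(iy)^{2/3}}\,[1+O(y^{-2/3})]\qquad(y\to\infty),\tag{4}$$
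*for which the following holds. Assume (E), and put $y=\sqrt N e^{-t}$ and $G(y)=y^{\nu^2}e^{2i\nu y-y^2/2}\Psi(y)$. Then*
$$E_N(t;\lambda)=\mathrm{Re}\,\frac{\mathcal B_N\,G(y)}{1+i\lambda/\sqrt N}+|\mathcal B_N|\,\delta_N .$$
*Here $|\delta_N|\le Cy^{\nu^2}e^{-y^2/8}$ for all large $N$ and all $t>0$, and $\delta_N\to0$ uniformly for $y$ in compact subsets of $(0,\infty)$. Both statements are uniform for real $|\lambda|\le\vartheta\sqrt N$.*

We prove the two theorems together. We first continue the density to complex intensities. Next we evaluate a kernel that starts and ends on the threshold, and then we impose the initial state. Cauchy's formula completes the proof.

### 2.3. The density at complex intensity

For $\zeta\in\mathbb C$, put $W=\zeta w-g'$. Let
$$f_x(u)=x(4\pi u^3)^{-1/2}e^{-x^2/4u}$$
be the driftless FPT density from distance $x$. For $0\le r<t$, define
$$m(r,x)=f_x(t-r)\,\mathbb E\,e^{-\int_r^tW(u)R_u\,du},\qquad k(r)=\frac{\mathbb E\,e^{-\int_r^tW(u)\mathbf e_u\,du}}{\sqrt{4\pi(t-r)^3}}.\tag{5}$$
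Here $R$ is a three-dimensional Bessel bridge from $x$ to $0$ on $[r,t]$, and $\mathbf e$ is a Brownian excursion on the same interval. By the Feynman–Kac formula, for real $\zeta$,
$$-\partial_rm=\partial_x^2m-Wxm,\qquad m(r,0)=0,\qquad \partial_xm(r,0)=k(r).$$

**Lemma 1.** *The functions $m$ and $k$ are entire in $\zeta$, and*
$$\phi(t;\zeta)=e^{d+\gamma\zeta-V\zeta^2/2}\,m(0,a)\tag{6}$$
*is the entire extension of the density. Moreover,*
$$|m(r,x)|\le f_x(t-r)\exp\big[C(1+|\mathrm{Re}\,\zeta|)(1+x)+\tfrac V2(\mathrm{Re}\,\zeta)^2\big],\tag{7}$$
$$|\phi(t;\zeta)|\le Ce^df_a(t)\exp\big[C|\mathrm{Re}\,\zeta|+\tfrac V2(\mathrm{Im}\,\zeta)^2\big].\tag{8}$$

*Proof.* Let $\zeta$ be real and $\beta=g+\zeta h$. The Girsanov density of (1) with respect to the driftless motion is $\exp(-\int\beta\,dY-\int\beta^2)$. On $\{T=t\}$, integration by parts gives $-\int_0^t\beta\,dY=a\beta(0)-\int_0^tWY$. The driftless path conditioned on $T=t$ is the Bessel bridge. This proves (6) for real $\zeta$.

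Write $R$ as the norm of a three-dimensional Brownian bridge. Then $\mathbb ER_u\le x+\sqrt{6(u-r)}$. A shift $\varphi$ of the bridge, vanishing at both ends, changes $\Phi=-\int WR$ by at most
$$\int(|\zeta|w+|g'|)|\varphi|\le(|\zeta|\sqrt V+C)\Big(\tfrac12\int|\varphi'|^2\Big)^{1/2},$$
because $\int w|\varphi|=\int h\,|\varphi|'$. The last factor is the Cameron–Martin norm of $\varphi$.

A Gaussian functional that is $L$-Lipschitz for this norm satisfies $\mathbb Ee^\Phi\le e^{\mathbb E\Phi+L^2/2}$ [12]. This gives (7) for real $\zeta$, and the same argument with $x=0$ applies to $k$. The bounds for complex $\zeta$ follow by taking moduli inside the expectation, and they give entireness. Finally, (8) follows from (6) and (7). ∎

We can now identify (2). In case (E) with $s>0$, the transform $\tilde\phi=\mathbb Ee^{-sT}$ solves the backward equation
$$\partial_a^2\tilde\phi-2(\nu+\lambda)\partial_a\tilde\phi-\lambda\partial_\lambda\tilde\phi=s\tilde\phi,$$
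and tends to $1$ as $a\downarrow0$. By (6), $|\phi(t;\zeta)|\le\phi(t;\mathrm{Re}\,\zeta)\,e^{(\mathrm{Im}\,\zeta)^2/2}$. So $\tilde\phi$ is entire in the intensity and locally bounded, uniformly in $a$. Its Taylor coefficients are therefore the bounded solutions, in the variable $a$, of
$$\tilde\phi_n''-2\nu\tilde\phi_n'-(s+n)\tilde\phi_n=2\tilde\phi_{n-1}',$$
with boundary value $1$ for $n=0$ and $0$ for $n\ge1$. These solutions are unique and are given by (2).

### 2.4. Propagation along the threshold

#### 2.4.1. Complex scaling

Let $\|\cdot\|$ be the norm of $L^2(0,\infty)$, and let $(\varphi,\chi)=\int_0^\infty\varphi\chi$ be the *bilinear* pairing. Let $H_U=-\partial_z^2+Uz$, with form domain $\mathcal V=H_0^1\cap L^2(z\,dz)$.

Take $\kappa\in\mathbb C$ and a continuous function $U$ on $[0,\ell]$, with $\mathrm{Re}\,\kappa>0$ and $\mathrm{Re}(\kappa U)>0$. Define $\psi_U(u,z)=f_z(\kappa u)+\psi^1(u,z)$, where
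$$\partial_u\psi^1+\kappa H_{U(u)}\psi^1=-\kappa U(u)\,zf_z(\kappa u),\qquad\psi^1(0)=0.$$
The right-hand side has norm at most $C|U|u^{-1/4}$, which is square integrable in $u$.

The form of $\kappa H_U$ is bounded on $\mathcal V$, and coercive up to a multiple of $\|\cdot\|^2$. By Lions' theorem [13, chapter 3], the map $\psi\mapsto(\partial_u\psi+\kappa H_U\psi,\psi(0))$ is then an isomorphism from $L^2(0,\ell;\mathcal V)\cap H^1(0,\ell;\mathcal V')$ onto $L^2(0,\ell;\mathcal V')\times L^2$. This map is affine in $(\kappa,\kappa U)$. Hence, for $u>0$, the element $\psi_U(u)\in L^2$ depends holomorphically on $(\kappa,\kappa U)\in\mathbb C\times C[0,\ell]$.

For $u>0$ we have $\partial_u\psi_U=-\kappa H_U\psi_U$. Accretivity and Duhamel's formula give, for fixed $\kappa$,
$$\|\psi_U(u)\|\le\|\psi_U(1)\|\le C\big(1+\max_{[0,1]}|U|\big)\qquad(u\ge1).\tag{9}$$

For positive $\kappa$ and $U$, the function $\psi_U$ is $f_z(\kappa u)$ times the Feynman–Kac weight of a Bessel bridge from $0$ to $z$. Put $\check U(u)=U(\ell-u)$. Splitting an excursion at an intermediate time and rescaling gives
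$$\big(\psi_U(u),\psi_{\check U}(\ell-u)\big)=\kappa^{-3/2}(4\pi\ell^3)^{-1/2}\,\mathbb E\,e^{-\kappa^{3/2}\int_0^\ell U\mathbf e},\qquad0<u<\ell.\tag{10}$$
Both sides are holomorphic on the convex set $\{\mathrm{Re}\,\kappa>0,\ \mathrm{Re}(\kappa U)>0\}$, so (10) holds on all of it. From now on $\kappa=e^{i\pi/3}$, so that $\kappa^{3/2}=i$.

#### 2.4.2. Slowly varying potentials

For $U$ near the positive axis, put
$$e_U(z)=U^{1/6}\,\mathrm{Ai}(U^{1/3}z-\omega)/\mathrm{Ai}'(-\omega).$$
Then $H_Ue_U=\omega U^{2/3}e_U$, $(e_U,e_U)=1$ and $e_U'(0)=U^{1/2}$. By scaling, $\|e_U\|$ and $\|U\partial_Ue_U\|$ are bounded in a small sector.

**Lemma 2.** *There is an absolute constant $\delta>0$ with the following property. Let $\ell\ge\ell_0>0$, and let $U\in C^1[0,\ell]$ be non-vanishing, with $|\arg U|\le\delta$ and $|U'|\le C_0|U|$. If*
$$\Delta=\max|U|^{-2/3}+\int_0^\ell|U|^{-2/3}$$
*is small enough, then, in $L^2$,*
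$$\psi_U(\ell)=U(0)^{1/2}\,e^{-\kappa\omega\int_0^\ell U^{2/3}}\,\big[e_{U(\ell)}+O(\Delta)\big].$$
*The smallness condition and the implied constant depend only on $C_0$ and $\ell_0$.*

*Proof.* Put $q=|U|^{2/3}$. We first show that, for small $\delta$, every $\chi\in\mathcal V$ with $(\chi,e_U)=0$ satisfies
$$\mathrm{Re}\,\kappa\big((H_U-\omega U^{2/3})\chi,\bar\chi\big)\ge cq\|\chi\|^2.\tag{11}$$
By scaling we may take $|U|=1$. The left side is then at least $(\frac12-\delta)(H_1\chi,\bar\chi)-(\frac12+\delta)\omega\|\chi\|^2$. Since $|(\chi,e_1)|\le C\delta\|\chi\|$, we have $(H_1\chi,\bar\chi)\ge\omega_2(1-C\delta^2)\|\chi\|^2$, where $\omega_2>\omega$ is the second eigenvalue of $H_1$. This proves (11).

Decompose
$$U(0)^{-1/2}e^{\kappa\omega\int_0^uU^{2/3}}\psi_U(u)=\alpha(u)e_{U(u)}+\chi(u),\qquad(\chi,e_U)=0.$$
If $U$ is constant, then $\alpha\equiv1$. Indeed, $\alpha$ is then constant, and $(\psi_U(u),e_U)\to e_U'(0)$ as $u\downarrow0$.

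In general, put $u_0=1/q(0)\le\Delta$, and rescale time by $u_0$ and space by $u_0^{1/2}$. The interval $[0,u_0]$ becomes $[0,1]$, and the potential becomes $U(0)/|U(0)|+O(\Delta)$. The holomorphic dependence found above is Lipschitz near this compact family of constant potentials. Therefore
$$\alpha(u_0)=1+O(\Delta),\qquad\|\chi(u_0)\|\le C.$$

Write $e=e_{U(u)}$ and $\dot e=de/du$. Then $\|\dot e\|\le C$ and $(e,\dot e)=0$. The evolution equation gives
$$\alpha'=(\chi,\dot e),\qquad\chi'=-\kappa(H_U-\omega U^{2/3})\chi-\alpha'e-\alpha\dot e.$$
Since $q\ge1/\Delta$ is large, (11) yields
$$|\alpha'|\le C\|\chi\|,\qquad\frac d{du}\|\chi\|\le-cq\|\chi\|+C|\alpha|.\tag{12}$$

Let $\alpha_*=\max_{[u_0,\ell]}|\alpha|$. As $|q'|\le Cq$, we also have $(\|\chi\|/q)'\le-c\|\chi\|+C\alpha_*/q$, with a smaller $c$. Integrating gives $\int_{u_0}^\ell\|\chi\|\le C\Delta(1+\alpha_*)$. The first inequality in (12) now gives $\alpha_*\le2$ for small $\Delta$, and then $\alpha(\ell)=1+O(\Delta)$. The second gives
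$$\|\chi(\ell)\|\le Ce^{-c(\ell_0-\Delta)/\Delta}+C\Delta=O(\Delta).\qquad∎$$

#### 2.4.3. The kernel $k$

By Brownian scaling, $k(r)$ extends holomorphically to complex $r$ near $0$, with $W$ evaluated on the segment $[r,t]$. Write $t-r=\ell e^{i\theta}$ and put
$$U(u)=-ie^{3i\theta/2}\,W(r+e^{i\theta}u).$$
Whenever $|\arg U|\le\delta$, (10) gives
$$k(r)=ie^{-3i\theta/2}\big(\psi_U(u),\psi_{\check U}(\ell-u)\big).\tag{13}$$
Also, $\kappa U^{2/3}du=W(v)^{2/3}dv$ along $v=r+e^{i\theta}u$. We normalize $k$ by setting
$$Z(r)=k(r)\,W(r)^{-1/2}\,e^{-\omega\int_0^rW^{2/3}}.$$

**Lemma 3.** *Let $|\zeta|\to\infty$, $\arg\zeta\to\pi/2$ and $r\to0$, at arbitrary rates.*

*(a) In case (A), $Z(r)=[\zeta w(t)]^{1/2}e^{-\omega J\zeta^{2/3}}[1+o(1)]$.*

*(b) In case (E), let $t\ge1$, $y=|\zeta|e^{-t}$ and $Z_1=e^{\frac32\omega\zeta^{2/3}}Z(r)$. Then eventually $|Z_1|\le Ce^{Cy^{2/3}}$ for all such $t$. Moreover, $Z_1\to\Psi(y)$ locally uniformly in $y>0$, where $\Psi$ has the properties listed in Theorem 2.*

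*Proof.* In both cases $\arg U\to0$ uniformly and $|U'|\le C_0|U|$. When $\Delta$ is small, take $u=\ell/2$ in (13) and apply Lemma 2 to both factors. This gives
$$k(r)=W(r)^{1/2}W(t)^{1/2}e^{-\omega\int_r^tW^{2/3}}\,[1+O(\Delta)].\tag{14}$$
In case (A), $\Delta=O(|\zeta|^{-2/3})$ and $\int_0^tW^{2/3}=J\zeta^{2/3}+O(|\zeta|^{-1/3})$. This proves (a).

In case (E), $W(v)=\zeta e^{-v}$ and $|\check U(u)|=ye^{u\cos\theta}$, so $\Delta\le Cy^{-2/3}$. Hence there is a constant $y_0$ such that, for $y\ge y_0$,
$$Z_1=W(t)^{1/2}e^{\frac32\omega W(t)^{2/3}}\,[1+O(y^{-2/3})].\tag{15}$$

For general $y$, take $u=\ell-L$ in (13), and put $W_L=W(t-e^{i\theta}L)$. If $|W_L|\ge y_0$ and $\ell-L\ge1/4$, Lemma 2 applies to the first factor and gives
$$Z_1=e^{i\pi/4-3i\theta/4}\,e^{\frac32\omega W_L^{2/3}}\Big(e_{\check U(L)}+O(|W_L|^{-2/3}),\ \psi_{\check U}(L)\Big).\tag{16}$$
For $y\le y_0$, choose $L$ so that $|W_L|=3y_0$. Then $L\ge1$, and (9) gives $|Z_1|\le C$. Together with (15), this proves the bound in (b).

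Now consider any sequence along which $y\to y_*\in(0,\infty)$, and fix a large $L$. On $[0,L]$, the potential $\check U$ converges uniformly to the real potential $U_*(u)=y_*e^u$. Since $H_{U_*}\ge\omega U_*^{2/3}$ and $\mathrm{Re}\,\kappa=\frac12$,
$$\|\psi_{U_*}(L)\|\le C(y_*)\,e^{-\frac34\omega(y_*e^L)^{2/3}}.$$
This cancels the limiting modulus of the exponential in (16). Thus
$$\limsup|Z_1-z_L|\le C(y_*)\,e^{-2L/3},\qquad z_L:=e^{i\pi/4}e^{\frac32\omega(iy_*e^L)^{2/3}}\big(e_{U_*(L)},\psi_{U_*}(L)\big).$$

It follows that $z_L$ is Cauchy as $L\to\infty$, and that $Z_1$ converges to its limit. This limit depends only on $y_*$, and we call it $\Psi(y_*)$. Since the sequence was arbitrary, $\Psi$ is continuous and the convergence is locally uniform. The bound on $Z_1$ and (15) pass to the limit, which gives boundedness near $0$ and (4). ∎

### 2.5. Imposing the initial state

**Lemma 4.** *Let $|\zeta|\to\infty$ with $\mathrm{Im}\,\zeta>0$ and $|\mathrm{Re}\,\zeta|\le|\zeta|^{1/2}$, and put $\Lambda=\zeta w(0)$. There are complex measures $\mathfrak m_\zeta$, independent of $t$ and supported in $|r|\le2|\zeta|^{-1/4}$, such that*
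$$m(0,a)=P(\Lambda)\int Z\,d\mathfrak m_\zeta+O\big(e^{-c|\zeta|^{5/4}}\big).$$
*Their total variations are bounded, and their total masses tend to $1$. In case (E), the estimate is uniform in $t\ge1$.*

*Proof.* Let $K(r,x)$ solve $\partial_rK=\partial_x^2K-WxK$ on the whole line, starting from a unit mass at $a$. A Gaussian integration over the Brownian bridge gives
$$K(r,x)=\frac1{\sqrt{4\pi r}}\exp\Big(-\frac{(a-x)^2}{4r}-\int_0^rW(u)\Big[a+(x-a)\frac ur\Big]du+Q(r)\Big),$$
where
$$Q(r)=\int_0^r\Omega^2-\frac1r\Big(\int_0^r\Omega\Big)^2,\qquad\Omega(u)=\int_0^uW.$$

For real $\zeta$, two integrations by parts give $\frac d{dr}\int_0^\infty Km\,dx=K(r,0)k(r)$. Hence, for $0<t_1<t$,
$$m(0,a)=\int_0^\infty K(t_1,x)\,m(t_1,x)\,dx-\int_0^{t_1}K(r,0)\,k(r)\,dr.\tag{17}$$
Both sides are entire in $\zeta$, so (17) holds for all $\zeta$. We take $t_1=|\zeta|^{-1/4}$.

Since $W(u)=\Lambda[1-bu+O(u^2)]+O(1)$,
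$$Q(r)=\tfrac1{12}\Lambda^2(r^3-br^4)+O(|\Lambda|^2|r|^5+|\Lambda||r|^3).$$
In particular, $\mathrm{Re}\,Q(t_1)\le-c|\zeta|^{5/4}$. By (7) and $|\mathrm{Re}\,\zeta|\le|\zeta|^{1/2}$, the other factors in the first integral of (17) contribute at most $e^{C|\zeta|}$. That integral is therefore $O(e^{-c|\zeta|^{5/4}})$.

Put $r_0=(a/\Lambda)^{1/2}$, so that $\arg r_0\to-\pi/4$. In the second integral, deform the path into the polygon
$$0\to r_0\to r_0+t_1\to t_1.$$
This is allowed because $e^{-a^2/4r}$ decays at the origin in the sector that is swept. On this polygon, define
$$d\mathfrak m_\zeta=-P(\Lambda)^{-1}K(r,0)\,W(r)^{1/2}e^{\omega\int_0^rW^{2/3}}dr.$$
The asserted identity now holds, and it remains to estimate $\mathfrak m_\zeta$.

On the third side, $r=t_1[1+o(1)]$. The term $Q(r)$ dominates, and the variation of $\mathfrak m_\zeta$ there is $O(e^{-c|\zeta|^{5/4}})$.

On the first two sides, write $K(r,0)=(4\pi r)^{-1/2}e^{I_0+I_1}$, with
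$$I_0=-\frac{a^2}{4r}-\frac{a\Lambda r}2+\frac{\Lambda^2r^3}{12},\qquad I_1=b\Big(\frac{a\Lambda r^2}6-\frac{\Lambda^2r^4}{12}\Big)+O(|r|+|\Lambda||r|^3+|\Lambda|^2|r|^5).$$
In the variable $\sigma=\Lambda^{2/3}(r-r_0)$, we have the exact identity
$$I_0=-\tfrac23a^{3/2}\Lambda^{1/2}+\frac{\sigma^3}{12}\Big(1+\frac{3r_0}r\Big).\tag{18}$$

On the first side, $r_0/r>0$ and $\arg\sigma\to13\pi/12$. On the second, $\arg\sigma\to\pi/3$ and $\arg(r_0/r)\in[\arg r_0,0]$. In both cases, the real part of the last term in (18) is at most $-c|\sigma|^3(1+|r_0/r|)$.

Since $|r-r_0|\to0$ uniformly on these sides, we also have
$$|I_1|\le C(1+|\Lambda|^2|r-r_0|^4)=C+o(|\sigma|^3),$$
$$\int_0^rW^{2/3}=a^{1/2}\Lambda^{1/6}+\sigma+o(1+|\sigma|),\qquad W(r)=\Lambda[1+o(1)].$$
The factor $|r_0/r|^{1/2}$ is bounded unless $|r|\le|r_0|/2$. In that range $|\sigma|\ge1$, and the factor is absorbed by the decay in (18). Hence $|d\mathfrak m_\zeta|\le Ce^{-c|\sigma|^3}|d\sigma|$, which bounds the total variation.

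For bounded $\sigma$ we have $r/r_0\to1$ and $I_1\to ba^2/12$. Dominated convergence and the definition of $P$ give
$$\int d\mathfrak m_\zeta\longrightarrow-\mathrm{Ai}'(-\omega)\int_{\infty e^{13\pi i/12}}^{\infty e^{\pi i/3}}e^{\sigma^3/3+\omega\sigma}\,d\sigma.$$
By the contour representations of the Airy functions [14, section 9.5], the last integral equals $\pi(\mathrm{Bi}+i\,\mathrm{Ai})(-\omega)=\pi\,\mathrm{Bi}(-\omega)$. The Wronskian $\mathrm{Ai}\,\mathrm{Bi}'-\mathrm{Ai}'\,\mathrm{Bi}=1/\pi$ shows that the limit is $1$. ∎

### 2.6. First-passage-time statistics

For real $|\lambda|<\rho$, Cauchy's formula and conjugation symmetry give
$$E_N(t;\lambda)=\frac1{\pi\rho}\,\mathrm{Re}\int_{-\pi\rho/2}^{\pi\rho/2}\frac{\phi(t;\zeta)\,\zeta^{-N}}{1-\lambda/\zeta}\,d\xi,\qquad\zeta=i\rho e^{i\xi/\rho}.\tag{19}$$
If $|\lambda|\le\vartheta\rho$, the denominator has modulus at least $1-\vartheta$. We call $|\xi|\le\rho^{1/2}$ the central arc. On it $|\mathrm{Re}\,\zeta|\le\rho^{1/2}$, and outside it $|\mathrm{Re}\,\zeta|\ge\rho^{1/2}/2$.

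*Proof of Theorem 1.* Take $\rho=\sqrt{N/V}$. Outside the central arc, (8) gives $|\phi\,\zeta^{-N}|\le(eV/N)^{N/2}e^{-c\rho}$. This is negligible, because $|\mathcal A_N|\ge(eV/N)^{N/2}e^{-C\rho^{2/3}}$.

On the central arc, (6) and Lemmas 3(a) and 4 give, uniformly,
$$\phi(t;\zeta)=e^{d+\gamma\zeta-V\zeta^2/2-\omega J\zeta^{2/3}}\,[\zeta w(t)]^{1/2}P(\zeta w(0))\,[1+o(1)].$$
Multiply the explicit expression on the right by $\zeta^{-N}$ and divide by its value at $\xi=0$. Since $N=V\rho^2$, the terms $\pm iN\xi/\rho$ cancel, and the ratio is
$$\exp\big[-V\xi^2-\gamma\xi+O(\rho^{-1/2}\xi^2+\rho^{-1/3}|\xi|)\big].\tag{20}$$
Moreover, $(1-\lambda/\zeta)^{-1}=(1+i\lambda/\rho)^{-1}+O(|\xi|/\rho)$. The theorem follows by dominated convergence, using
$$\frac1{\pi\rho}\int_{\mathbb R}e^{-V\xi^2-\gamma\xi}\,d\xi=\frac{e^{\gamma^2/4V}}{\sqrt{\pi N}}.\qquad∎$$

*Proof of Theorem 2.* Take $\rho=\sqrt N$. Now $V=1-y^2/N$ and $e^df_a(t)\le Ce^{-\nu^2t}\le Cy^{\nu^2}$. So (8) gives
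$$|\phi\,\zeta^{-N}|\le C\Big(\frac eN\Big)^{N/2}y^{\nu^2}\exp\Big[-\frac{y^2}2+C|\mathrm{Re}\,\zeta|-\frac V2(\mathrm{Re}\,\zeta)^2\Big].$$

If $t<1$, then $y^2\ge N/e^2$, and the whole of (19) is at most $|\mathcal B_N|y^{\nu^2}e^{-y^2/4}$ for large $N$. Since $|G(y)|\le Cy^{\nu^2}e^{-y^2/8}$, the required bound on $\delta_N$ holds in this range.

If $t\ge1$, then $V\ge\frac12$. The part of (19) outside the central arc is at most $|\mathcal B_N|y^{\nu^2}e^{-y^2/2}e^{-c\sqrt N}$. On the central arc, put $\eta=\zeta e^{-t}$, so that $|\eta|=y$. By (6) and Lemma 4,
$$\phi(t;\zeta)=e^{\nu a}N^{-\nu^2/2}\,e^{(a-2\nu)\zeta-\zeta^2/2-\frac32\omega\zeta^{2/3}}P(\zeta)\,G_\zeta(y),$$
where
$$G_\zeta(y)=y^{\nu^2}e^{2\nu\eta+\eta^2/2}\Big[\int Z_1\,d\mathfrak m_\zeta+O(e^{-c\rho^{5/4}})\Big].$$

We have $\arg\eta\to\pi/2$ uniformly on the arc. Lemma 3(b) therefore shows that $|G_\zeta(y)|\le Cy^{\nu^2}e^{-y^2/8}$, and that $G_\zeta(y)\to G(y)$ locally uniformly in $y$. The factor in front of $G_\zeta$ does not depend on $t$. It is handled by (20), with $V$ replaced by $1$ and $\gamma$ by $a-2\nu$. Dominated convergence gives both assertions on $\delta_N$. ∎

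## 3. Comparison to earlier bounds and observations

### 3.1. The truncation error

We write $\asymp$ when the ratio of two quantities lies between two positive constants. The survival probability is $F(t)=1-\int_0^t\phi$, and it inherits the series structure.

**Corollary 1.** *Assume (E), and let $1\le p\le\infty$. For all large $N$, uniformly for real $|\lambda|\le\vartheta\sqrt N$,*
$$\Big\|\phi(\cdot\,;\lambda)-\sum_{n<N}\lambda^n\phi_n\Big\|_{L^p(0,\infty)}\asymp|\lambda|^N\Big(\frac eN\Big)^{N/2}e^{-S(N)},$$
*with $S$ given by (3). The supremum over $t$ of the error in $F(t)$ satisfies the same two-sided estimate. Also, $\|\phi_N\|_{L^p}\asymp(e/N)^{N/2}e^{-S(N)}$.*

*Proof.* We have $|dt|=dy/y$. By Theorem 2, $\delta_N\to0$ in $L^p(dy/y)$. Hence
$$\|E_N\|_{L^p}/|\mathcal B_N|=\|\mathrm{Re}(\varsigma G)\|_{L^p(dy/y)}+o(1),$$
where $\varsigma$ is a complex number depending on $N$ and $\lambda$, with $2^{-1/2}\le|\varsigma|\le1$.

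By (4), $\arg G(y)=2\nu y+\frac{3\sqrt3}4\omega y^{2/3}+\frac\pi4+o(1)$ as $y\to\infty$. So $\mathrm{Re}(\varsigma G)$ does not vanish identically for any $\varsigma\ne0$. By compactness, its norm is bounded above and away from zero. For $F$, use instead the norm $\sup_y|\int_y^\infty(\cdot)\,dy'/y'|$. ∎

In our units, Theorem 1 of [5] bounds the error in $F(t)$ by $F_0(t)^{1/2}\sum_{n\ge N}(\lambda^2V)^{n/2}/\sqrt{n!}$, where $F_0$ is the unperturbed survival probability. For fixed $\lambda\neq0$, the supremum of this bound over $t$ is $|\lambda|^N(e/N)^{N/2}$, up to powers of $N$. Corollary 1 improves it by the factor $\exp[-(\frac34\omega+o(1))N^{1/3}]$. It also applies to the density, and it cannot be improved by more than a constant.

The truncation order, chosen empirically in [1], can now be located at large intensity.

**Corollary 2.** *Assume (E), and fix a positive tolerance. Let $N_*(\lambda)$ be the least $N$ such that every truncation with at least $N$ terms has $L^1$ error within the tolerance. As $|\lambda|\to\infty$,*
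$$N_*(\lambda)=e\lambda^2-2S(e\lambda^2)+O(1),\qquad e\lambda^2=\frac{e\,\epsilon^2}{4D\tau_{\rm d}}.$$

*Proof.* Put $n_0=e\lambda^2$. For $N\ge2\lambda^2$, Corollary 1 shows that the logarithm of the error is $\mathcal L(N)+O(1)$, where
$$\mathcal L(N)=\tfrac N2\log(n_0/N)-S(N).$$
On this range, $\mathcal L'(N)=\frac12\log(\lambda^2/N)-S'(N)\le-\frac14$ for large $|\lambda|$. Since $S(n_0)=O(n_0^{1/3})$, a Taylor expansion gives $\mathcal L(n_0-2S(n_0))=o(1)$. The error therefore crosses the tolerance within a bounded distance of that point, and stays below it afterwards. ∎

### 3.2. Laplace transforms and moments

Theorem 2 also evaluates the recursive expression (2) at large order.

**Corollary 3.** *Assume (E), and let $M(s)=\int_0^\infty y^{s-1}G(y)\,dy$. For each real $s>-\nu^2$,*
$$\tilde\phi_N(s)=N^{-s/2}\big\{\mathrm{Re}[\mathcal B_NM(s)]+o(|\mathcal B_N|)\big\}.$$
*The function $M$ is holomorphic for $\mathrm{Re}\,s>-\nu^2$, and its zeros are isolated.*

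*Proof.* Substitute $e^{-st}=N^{-s/2}y^s$ and use dominated convergence in Theorem 2. The bound on $G$ gives holomorphy. Since $G\not\equiv0$, its Mellin transform is not identically zero. ∎

One zero is $s=0$, because the total probability does not depend on $\lambda$. For the moments, Theorem 2 gives $|\int t^j\phi_N\,dt|\le C_j|\mathcal B_N|(\log N)^j$.

At the orders computed in [1], the moment series converge smoothly for $\epsilon<0$ and with alternating character for $\epsilon>0$. This pattern cannot persist. Let $j\ge1$, and suppose that $(-1)^n\int t^j\phi_n\,dt$ were eventually of one sign. The entire function $\mathbb ET^j$ grows at most polynomially as $\lambda\to-\infty$, since $T$ is at most the time that the unperturbed process needs to travel the distance $a+2|\lambda|$. It would therefore be a polynomial. This is impossible, because it is positive and tends to $0$ as $\lambda\to+\infty$.

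### 3.3. The leaky neuron

In our units, the Ornstein–Uhlenbeck model of [2] is
$$dY=-\varkappa Y\,dt-2(\nu+\lambda e^{-t})\,dt+dB,\qquad\varkappa>0,\quad\nu\in\mathbb R.$$
In the clock $u=(e^{2\varkappa t}-1)/2\varkappa$, the process $e^{\varkappa t}Y$ satisfies (1) with
$$g(u)=\nu(1+2\varkappa u)^{-1/2},\qquad h(u)=(1+2\varkappa u)^{-(1+\varkappa)/2\varkappa}.$$
Condition (A) holds at every positive time. Theorem 1, multiplied by the Jacobian $e^{2\varkappa t}$, thus gives the large-order terms of that series at each fixed time. This includes the subthreshold regime and the case of equal membrane and adaptation time constants.

## 4. Concluding remarks and discussion

We have determined the large-order behaviour of the series solution of [1]. Each factor has a clear origin. The factor $(e/N)^{N/2}$ comes from the Gaussian part of the change of measure. The term $N^{1/3}$ in the exponent comes from the Airy ground state along the threshold. The terms $N^{1/4}$ and $N^{1/12}$ come from the passage from the initial state to the threshold, which takes place along a complex time.

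The results have three limitations. First, they hold at fixed $a$ and $\nu$, and we have not estimated the order at which they become accurate. They should not be expected to describe the first ten terms in the test case of [1], where $\nu^2=250$. Second, the profile $\Psi$ is defined by a convergent limit rather than in closed form, and we have not excluded zeros of $M$ other than $s=0$. Third, uniformity in time is proved only for the exponential drift without leak, and Theorem 1 needs $h'\ne0$. A periodic drive observed over a full period, for which the potential $W$ has turning points, would need a different analysis.
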